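\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\bmin}{\underline{\beta}}
\newcommand{\bmax}{\overline{\beta}}
\newcommand{\qmin}{\underline{q}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{Adaptive Multi-Virus Mitigation at the Cost of the Optimal Spectral Design on Unknown Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive patching and filtering can suppress malware whose propagation rates are unknown, but little is known about how cheaply they can do so. We show that, on undirected networks with bounded rates and convex defense costs, the cost of the optimal spectral design can be reached without knowing the network and without messages between hosts. Each host feeds back an estimate of the sum of the squared frequencies with which it finds each virus. For the exact stochastic process under any external attack of mean rate at most $\delta^3$ per host, this rule keeps the average infected fraction at $O(\delta)$. Its average cost per host exceeds that of the full-information semidefinite program, posed with worst-case infection probabilities, by at most $O(\delta)$. The learning time is $O(\delta^{-6})$ for every network size. If the viruses do not collude, individual links are weak and the attack is uniform, no slowly varying defense with comparable infection is cheaper by more than $O(\delta)$, even with full information. In the mean-field model on connected networks, with arbitrary competition and collusion, a variant removes all viruses at a prescribed exponential rate, and its total cost is optimal up to a term that is bounded in time. Finally, for patching alone with linear costs and an adaptive attacker, failing to distinguish $K$ competing viruses costs a worst-case factor of $\sqrt K$, up to a logarithm of the maximum patching rate, and on directed networks no bounded factor is possible.
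\end{abstract}

\section{Introduction}\label{sec:intro}
A defender who knows how each virus propagates can choose patching rates and a packet filtering probability by convex optimization. The standard \emph{spectral design} minimizes the cost of the defense subject to one eigenvalue constraint per virus. In practice the constraints are unknown. Different viruses use different services, and hence different contact networks, and they may help or displace one another on a host.

Lee, Clark, Alomair, Bushnell and Poovendran \cite{lee} proposed to adjust the defense in response to detected infections, and used passivity to prove that their monotone rules remove all viruses in a mean-field model. They also gave a non-monotone rule for one virus, conjectured that it converges globally, and left open the optimal tradeoff between patching and filtering. Behind these questions is a more basic one: must a defender pay more because the propagation is unknown?

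There are reasons to expect so. The optimal rate of a host depends on the entire network, on every virus and on the costs of all other hosts, while the host sees only the outcomes of its own inspections. We show that on undirected networks these outcomes suffice. Near its epidemic threshold, each virus distributes itself along a Perron vector, and the squared entries of these vectors are the Lagrange multipliers of the spectral design. A host can therefore estimate its own multiplier from how often it finds \emph{the same virus repeatedly}.

We assume convex costs and a maximum patching rate that is high enough to suppress all viruses. We make the following contributions.
\begin{itemize}
\item We prove a passivity inequality for the exact stochastic process, with no independence approximation. It yields a joint patching and filtering rule that, under a sufficiently weak attack, keeps the infected fraction arbitrarily small at a cost that exceeds the spectral optimum by arbitrarily little. The optimum is computed with each virus's largest infection probability. The learning time does not depend on the number of hosts (Theorem~\ref{thm:main}).
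\item We prove a matching converse for non-colluding viruses under a uniform attack, when each host's traffic is spread over many weak links. It covers every slowly varying defense, including those that know the parameters and the infection state. For strongly convex costs, our rule then learns the optimal rates themselves (Theorem~\ref{thm:converse} and Corollary~\ref{cor:learn}).
\item In the mean-field model on connected networks, we allow arbitrary collusion. A version of the rule removes all viruses at a prescribed rate, at a total cost that is optimal among all such controls up to a bounded term. For strictly convex costs it converges to the optimal tradeoff between patching and filtering (Theorem~\ref{thm:mf}). We also prove the conjecture of \cite{lee} on connected graphs (Proposition~\ref{prop:conj}).
\item For patching alone with linear costs, we show that both virus identities and undirected links are needed. Against an adaptive attacker, a defender who cannot distinguish $K$ competing viruses loses a factor $\sqrt K$, up to a logarithm of the maximum rate. On directed networks the loss is unbounded. The lower bounds hold for centralized and randomized defenders (Proposition~\ref{prop:blind} and Theorem~\ref{thm:lower}).
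\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} states the model. Section~\ref{sec:dynamics} constructs the storage functions. Sections~\ref{sec:adaptive} and~\ref{sec:mf} treat the stochastic and mean-field models. Section~\ref{sec:limited} considers defenders with less information, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
Eigenvalue conditions for fast extinction of the stochastic susceptible-infected-susceptible (SIS) process were given in \cite{ganesh}. Borgs et al.\ \cite{borgs} showed that curing in proportion to degree suffices on every graph and is optimal up to a constant factor on expanders. Minimum-cost spectral designs can be computed centrally \cite{preciado} or by distributed iteration \cite{mai} when the rates are known, and made robust to a set of rates consistent with data \cite{han}. Dynamic curing on a known graph has been studied with exact \cite{drakopoulos} and noisy \cite{hoffmann} observations. Sridhar and Ghosh \cite{sridhar} identify highly connected hosts from an observed SIS trajectory.

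Adaptive curing laws were introduced for one virus by Xu et al.\ \cite{xu} and developed for several viruses and for filtering in \cite{lee}. Walsh et al.\ \cite{walsh} prove elimination on directed networks with monotone gains driven by a power of the local infection level, which may be the square. Gracy et al.\ \cite{gracy} study local state feedback for two competing viruses. These works concern deterministic models. For one virus and equal linear costs, the equilibrium of the non-monotone rule of \cite{lee} is proportional to degree and is thus nearly optimal. Beyond that case, we know of no adaptive rule that has been shown to reach the minimum cost.

Several of our tools are borrowed. Dividing an update by the rate of the event that triggers it is from \cite{lee}. The controller is a projected online gradient method \cite{zinkevich}, and the passivity view of primal--dual methods is from \cite{wen}. Filtering an output to obtain passivity is the classical multiplier technique \cite{zames}. A stochastic system supplies the gradient of its own design problem in adaptive random access \cite{jiang}, and gain feedback on squared amplitudes implements a Lagrange multiplier method in oscillator networks \cite{vadlamani}. Our logarithmic storage functions are of Volterra type \cite{guo}. What is new here is the passivity inequality for the exact multi-virus process, the resulting cost guarantees and the lower bounds.

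\section{Model and Preliminaries}\label{sec:model}
This section describes the adversary and the defense. The model is that of \cite{lee}, extended by a separate weighted network for each virus and by infections from outside.

\subsection{Adversary Model}
There are $n\ge2$ hosts and a set $V$ of $K$ viruses. Host $i$ carries a set $S_i(t)\subseteq V$. We write
\[
X_i^v=\mathbf 1\{v\in S_i\},\qquad \bar X_i=\mathbf 1\{S_i\ne\emptyset\},\qquad F=\frac1n\sum_i\bar X_i .
\]
A host $j$ that carries $v$ sends packets at rate $a^v_{ij}\ge0$ to each host $i$ that does not. The matrix $A^v=(a_{ij}^v)$ has zero diagonal and is symmetric, except in Theorem~\ref{thm:lower}(b). Put $d_i^v=\sum_ja_{ij}^v$, $D^v=\diag(d_i^v)$ and $a_{ij}=\sum_va^v_{ij}$. We assume that $\sum_ja_{ij}\le\Delta$ for all $i$, where $\Delta>0$.

A host $i$ in state $S\not\ni v$ acquires $v$ at rate $p^{S,v}(A^vX^v)_i$, where $p^{S,v}\in[0,1]$. It then moves to $(S\setminus C_v)\cup\{v\}$, where $C_v$ is the set of viruses that compete with $v$. Let
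\[
p^v=p^{\emptyset,v}>0,\qquad \bar p^v=\max_{S\not\ni v}p^{S,v}.
\]
The viruses are \emph{non-colluding} if $\bar p=p$. This includes independent viruses and any pattern of competition. They are \emph{mutually competing} if no host ever carries two of them.

An \emph{attack} adds a bounded rate $h_i^v(t)\ge0$ to the rate at which $i$ acquires $v$, and may also lower the success probability of any packet. Both choices may depend on the entire past. For a process $Y$, write $\avg{Y}_T=\frac1T\E\int_0^TY\,dt$. The attack has \emph{strength} at most $h$ if $\avg{\bar h}_T\le h$, where $\bar h=\frac1n\sum_{i,v}h_i^v$. The \emph{uniform} attack of strength $h$ has $h_i^v\equiv h/K$ and lowers no probabilities.

\subsection{Network Defense Model}
Host $i$ is patched at rate $\beta_i(t)$. A patch reveals $S_i$ and resets it to $\emptyset$. An intrusion detection system (IDS) inspects packets with probability $q(t)$. It catches a packet of virus $v$ from host $i$ at rate $qX_i^vf_i^v$, where
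\[
f_i^v=\sum_ja_{ij}^v(1-X_j^v),
\]
and then resets $S_i$ to $\emptyset$. As in \cite{lee}, infection and detection are separate transitions. The control $u=(\beta_1,\dots,\beta_n,q)$ lies in
\[
U=[\bmin,\bmax]^n\times[\qmin,1],\qquad 0<\bmin\le1,\quad \bmax\ge\Delta+1,\quad 0<\qmin<1 .
\]
Its cost per host is
\[
J(u)=\frac1n\sum_ic_i(\beta_i)+c_0(q),
\]
where $c_0,\dots,c_n$ are convex and continuously differentiable, with derivatives in $[0,1]$. Host $i$ knows $c_i$, and the IDS knows $c_0$ and $n$. The only prior information about the propagation is that $\bmax$ is large enough. Our results on joint defenses also hold for \emph{patching alone}: set $q\equiv0$ and delete that coordinate.

\subsection{Background on Passivity}
A system is passive if it has a nonnegative storage function that grows no faster than the inner product of its input and output \cite{khalil}. When two such systems are connected in negative feedback, these inner products cancel in the sum of the storage functions.

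For a jump process, the growth rate of $W$ is replaced by its drift $\cL W$. This is the sum over possible jumps of intensity times increment, plus the derivative between jumps. All our intensities are bounded, so for bounded $W$,
\begin{equation}\label{eq:dynkin}
\avg{\cL W}_T=\big(\E W(T)-\E W(0)\big)/T .
\end{equation}
On controls we use the inner product $u\cdot u'=\frac1n\sum_i\beta_i\beta_i'+qq'$ and its norm $\|\cdot\|$. With respect to it, $\nabla J=(c_1',\dots,c_n',c_0')$. The symbol $\Gamma$ denotes a constant that may change from line to line and depends only on $K,\bmin,\bmax,\qmin$. In particular, it does not depend on $n$.

\section{Multi-Virus Propagation Dynamics}\label{sec:dynamics}
We first describe the design that an informed defender would use. We then derive two storage inequalities, one for upper bounds on the cost and one for lower bounds.

\subsection{Static Design with Known Parameters}
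Define $M_p^v(u)=\diag(\beta)+qD^v-p^vA^v$. For $0\le\epsilon<1$, the spectral design with decay rate $\epsilon$ is
\begin{equation}\label{eq:sdp}
\OPT(p,\epsilon)=\min\{J(u):u\in U,\ M_p^v(u)\succeq\epsilon I\text{ for all }v\}.
\end{equation}
We define $\OPT(\bar p,\epsilon)$ in the same way. Both problems are strictly feasible, since $u^{\#}=(\bmax,\dots,\bmax,\qmin)$ makes every constraint matrix at least $I$.

\begin{lemma}\label{lem:dual}
Let $u^*$ solve \eqref{eq:sdp}. There are vectors $\phi^v\in[0,1]^n$ such that $y^*=(y_1^*,\dots,y_n^*,y_0^*)$, with
\[
y_i^*=\sum_v(\phi_i^v)^2,\qquad y_0^*=\frac1n\sum_{i,v}d_i^v(\phi_i^v)^2,
\]
satisfies, for all $u\in U$,
\begin{equation}\label{eq:kkt}
\nabla J(u^*)\cdot(u-u^*)\ \ge\ y^*\cdot(u-u^*)\ =\ \frac1n\sum_v(\phi^v)^T\big(M_p^v(u)-\epsilon I\big)\phi^v .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Put $N^v=M_p^v(u^*)-\epsilon I$. By Slater's condition there are matrices $Z^v\succeq0$ with $\mathrm{tr}(Z^vN^v)=0$ such that $u^*$ minimizes $J(u)-\frac1n\sum_v\mathrm{tr}(Z^vM_p^v(u))$ on $U$. Set $\phi_i^v=\sqrt{Z^v_{ii}}$. The first-order condition for this minimum is the inequality in \eqref{eq:kkt}.

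The off-diagonal entries of $N^v$ are nonpositive and $Z^v_{ij}\le\phi_i^v\phi_j^v$. Hence $(\phi^v)^TN^v\phi^v\le\mathrm{tr}(Z^vN^v)=0$. Since $N^v\succeq0$, we have $N^v\phi^v=0$, which gives the equality in \eqref{eq:kkt}.

Finally, choose $(i,v)$ to maximize $\phi_i^v$. If $\beta_i^*<\bmax$, then \eqref{eq:kkt} gives $y_i^*\le c_i'(\beta_i^*)\le1$. If $\beta_i^*=\bmax$, row $i$ of $N^v\phi^v=0$ gives $(\bmax-\epsilon)\phi_i^v\le\Delta\phi_i^v$, so $\phi_i^v=0$.
\end{IEEEproof}

\subsection{Passivity of the Stochastic Process}
Lemma~\ref{lem:dual} suggests balancing the marginal cost of a host against a sum of squared infection levels. Squaring the indicator $X_i^v$ has no effect, so we multiply it by a running average of past findings instead.

Fix $0<\alpha\le\bmin$. Host $i$ stores a number $z_i^v\in[0,1]$ for each virus. At each patch it sets
\begin{equation}\label{eq:z}
z_i^v\leftarrow z_i^v+\frac{\alpha}{\beta_i}(X_i^v-z_i^v).
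\end{equation}
In all updates, the right side is evaluated just before the event. The update preserves $[0,1]$, and $\cL z_i^v=\alpha(X_i^v-z_i^v)$. Define the output $y=(y_1,\dots,y_n,y_0)$ by
\[
y_i=\sum_vz_i^vX_i^v,\qquad y_0=\frac1n\sum_{i,v}z_i^vX_i^vf_i^v .
\]
The next lemma shows that the process is passive from $u^*-u$ to $y$, up to the attack and an error of order $\alpha$.

\begin{lemma}\label{lem:passive}
Let $u^*\in U$ satisfy $M_{\bar p}^v(u^*)\succeq0$ for all $v$. Put
\[
H^v=\diag(\beta^*)+\min\{q^*,\bar p^v\}D^v-\bar p^vA^v,\qquad
W=\frac1n\sum_v\Big[(z^v)^TX^v+\frac1{2\alpha}(z^v)^TH^vz^v\Big].
\]
Then $H^v\succeq0$ and $0\le W\le\Gamma/\alpha$. For every defense and every attack,
\begin{equation}\label{eq:passive}
\cL W\le(u^*-u)\cdot y-\frac1n\sum_v(z^v)^TH^vz^v+\bar h+\Gamma\alpha .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix $v$ and omit it from the notation. If $q^*\le\bar p$, then $H=M_{\bar p}(u^*)$. Otherwise $H=\diag(\beta^*)+\bar p(D-A)$, and $D-A$ is a graph Laplacian. In both cases $H\succeq0$. Also $H_{ii}\le2\bmax$ and $H_{ij}\le0$ for $i\ne j$, which gives the bounds on $W$.

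The product $z_iX_i$ increases only when $i$ acquires $v$. A patch sets it to zero, whatever the new value of $z_i$, and so does the capture of a packet of $v$ from $i$. Events involving other viruses can only decrease it. Hence
\[
\cL(z_iX_i)\le z_i\big[\bar p(1-X_i)(AX)_i-qX_if_i-\beta_iX_i\big]+h_i .
\]
Since $f_i=d_i-(AX)_i$ and $0\le f_i\le d_i$,
\begin{align*}
\bar p(1-X_i)(AX)_i-q^*X_if_i&=\bar p(AX)_i-\bar pd_iX_i+(\bar p-q^*)X_if_i\\
&\le\bar p(AX)_i-\min\{q^*,\bar p\}d_iX_i .
\end{align*}
Summing over $i$ gives
\begin{equation}\label{eq:cross}
\cL(z^TX)\le-z^THX+\sum_i(\beta_i^*-\beta_i)z_iX_i+(q^*-q)\sum_iz_iX_if_i+\sum_ih_i .
\end{equation}
A patch of $i$ changes only coordinate $i$ of $z$. Since $H$ is symmetric, \eqref{eq:z} gives
\begin{equation}\label{eq:quad}
\cL\Big(\frac{z^THz}{2\alpha}\Big)=z^TH(X-z)+\alpha\sum_i\frac{H_{ii}}{2\beta_i}(X_i-z_i)^2 .
\end{equation}
The terms $z^THX$ cancel when \eqref{eq:cross} and \eqref{eq:quad} are added. The last term of \eqref{eq:quad} is at most $\alpha n\bmax/\bmin$. Summing over $v$ and dividing by $n$ proves \eqref{eq:passive}.
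\end{IEEEproof}

The unknown matrices appear in the storage function, but the defender does not need them to act on the output.

\subsection{A Logarithmic Storage Function}
\begin{lemma}\label{lem:log}
Let $u^*,\phi,y^*$ be as in Lemma~\ref{lem:dual}. Let $u(t)\in U$, $\bar x_i(t)\in[0,1]$ and $b\ge-\epsilon$. Suppose that positive, absolutely continuous functions $r_i^v$ satisfy
\begin{equation}\label{eq:r}
\dot r_i^v\ge(1-\bar x_i)p^v(A^vr^v)_i-\Big(\beta_i+qd_i^v+\sum_ja_{ij}\bar x_j+b\Big)r_i^v .
\end{equation}
Then $\Phi=\frac1n\sum_{i,v}(\phi_i^v)^2\log r_i^v$ satisfies
\[
\dot\Phi\ge-y^*\cdot(u-u^*)-K(b+\epsilon)-\frac{(K+2)\Delta}{n}\sum_i\bar x_i .
\]
\end{lemma}
\begin{IEEEproof}
Multiply \eqref{eq:r} by $(\phi_i^v)^2/(nr_i^v)$ and sum. For each virus and each pair $\{i,j\}$, the arithmetic--geometric mean inequality gives
\[
(1-\bar x_i)\phi_i^2\frac{r_j}{r_i}+(1-\bar x_j)\phi_j^2\frac{r_i}{r_j}
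\ge2\phi_i\phi_j\sqrt{(1-\bar x_i)(1-\bar x_j)}\ge2\phi_i\phi_j(1-\bar x_i-\bar x_j).
\]
The terms without $\bar x$ now sum to $-\frac1n\sum_v(\phi^v)^T(M_p^v(u)+bI)\phi^v$. By \eqref{eq:kkt} and $\phi_i^v\le1$, this is at least $-y^*\cdot(u-u^*)-K(b+\epsilon)$. The remaining terms are at least $-(2\Delta+K\Delta)\frac1n\sum_i\bar x_i$.
\end{IEEEproof}

\section{Joint Adaptive Patching and Filtering}\label{sec:adaptive}
This section defines the adaptive rule and bounds its cost for the exact process. It then gives conditions under which the bound cannot be improved.

\subsection{Adaptive Strategy}
The \emph{quadratic rule} has parameters $0<\alpha\le\bmin$ and $0<\eta\le1$. Let $\Pi$ denote projection onto the allowed interval. At each patch, host $i$ performs \eqref{eq:z} and
\begin{equation}\label{eq:beta}
\beta_i\leftarrow\Pi\Big[\beta_i+\frac\alpha{\beta_i}\Big(\sum_{v\in S_i}z_i^v-\eta c_i'(\beta_i)\Big)\Big].
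\end{equation}
The IDS performs the updates
\begin{equation}\label{eq:q}
q\leftarrow\Pi\Big[q+\frac{\alpha z_i^v}{nq}\Big],\qquad\qquad q\leftarrow\Pi\big[q-\alpha\eta c_0'(q)\big].
\end{equation}
It makes the first when it catches a packet of $v$ from $i$, and the second at the times of a Poisson process of rate one. Hosts exchange no messages. The IDS reads one number from the host that it is cleaning.

\begin{theorem}\label{thm:main}
For every network, initial state, horizon $T$ and attack of strength at most $h$, the quadratic rule satisfies
\[
\avg{J}_T\le\OPT(\bar p,0)+\frac R\eta,\qquad
\avg{F}_T\le\sqrt{K(\eta\bmax+R)}+\frac K{\alpha T},
\]
where
\begin{equation}\label{eq:R}
R=h+\Gamma\Big(\alpha+\frac1{\alpha T}\Big).
\end{equation}
In particular, if $0<\delta\le1$, $\eta=\delta^2$, $\max\{\alpha,h\}\le\delta^3$ and $T\ge1/(\alpha\delta^3)$, then
\[
\avg{J}_T\le\OPT(\bar p,0)+\Gamma\delta,\qquad\avg{F}_T\le\Gamma\delta .
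\]
\end{theorem}
\begin{IEEEproof}
Let $u^*$ be any point allowed in Lemma~\ref{lem:passive}, and put $W_c=\|u-u^*\|^2/(2\alpha)$. Projection does not increase the distance to $u^*$, so we may omit it in an upper bound on $\cL W_c$. The updates in \eqref{eq:beta} and \eqref{eq:q} occur at rates $\beta_i$, $qX_i^vf_i^v$ and $1$. Expanding the squares gives
\[
\cL W_c\le(u-u^*)\cdot\big(y-\eta\nabla J(u)\big)+\frac\alpha2\Big(\frac{K^2}{\bmin}+\frac{\Delta}{n\qmin}+1\Big).
\]
Add \eqref{eq:passive}. The terms in $y$ cancel, and $(u-u^*)\cdot\nabla J(u)\ge J(u)-J(u^*)$ by convexity. Since $0\le W+W_c\le\Gamma/\alpha$, \eqref{eq:dynkin} gives
\begin{equation}\label{eq:master}
\eta\big(\avg{J}_T-J(u^*)\big)+\avg{\frac1n\sum_v(z^v)^TH^vz^v}_T\le R .
\end{equation}
The rule does not depend on $u^*$, so we may use \eqref{eq:master} twice. Taking $u^*$ to attain $\OPT(\bar p,0)$ and using $H^v\succeq0$ proves the cost bound.

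Next take $u^*=u^\#$. Then $H^v\succeq I$ and $J(u^\#)-J(u)\le\bmax$, so
\[
\avg{\frac1n\sum_{i,v}(z_i^v)^2}_T\le\eta\bmax+R .
\]
Applying \eqref{eq:dynkin} to $z_i^v$ gives $\avg{X_i^v}_T\le\avg{z_i^v}_T+1/(\alpha T)$. The infection bound follows from $F\le\frac1n\sum_{i,v}X_i^v$ and the Cauchy--Schwarz inequality.
\end{IEEEproof}

With $\alpha=\bmin\delta^3$, the required horizon is $\delta^{-6}/\bmin$ for every $n$. Because the initial state is arbitrary, the theorem also applies on any interval between changes of the network or of the infection probabilities.

\subsection{Optimality Analysis}
On sparse networks the spectral design can be conservative for the stochastic process. We now show that it gives the true minimum cost when links are weak and the viruses do not collude. An example is a $d$-regular graph with link rates $\Delta/d$ and large $d$. No expansion is required.

\begin{definition}
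Let $|u|_1=\frac1n\sum_i|\beta_i|+|q|$. A defense has \emph{speed} at most $\zeta$ if $\E|u(t)-u(s)|_1\le\zeta(t-s)$ for all $s\le t$.
\end{definition}

Such a defense may use all model parameters and the full infection history. Static defenses have speed zero. By \eqref{eq:beta} and \eqref{eq:q}, the quadratic rule has speed at most $\Gamma\alpha$.

\begin{theorem}\label{thm:converse}
Let $0<h\le\delta\le1$. There are $\zeta,T_0>0$, depending only on $h,\delta,K,\bmax$, with the following property. Suppose that $a_{ij}\le\zeta$ for all $i,j$, and that the attack is uniform of strength $h$. Let $u^*$ attain $\OPT(p,0)$, and let $J$ be $\sigma$-strongly convex for some $\sigma\ge0$. Then every defense of speed at most $\zeta$ satisfies, for $T\ge T_0$,
\[
\avg{J}_T\ge\OPT(p,0)+\frac\sigma2\avg{\|u-u^*\|^2}_T-\Gamma\big(\avg{F}_T+\delta\big).
\]
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:kkt}, $J(u)\ge J(u^*)+y^*\cdot(u-u^*)+\frac\sigma2\|u-u^*\|^2$. It therefore suffices to prove
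\begin{equation}\label{eq:goal}
\avg{y^*\cdot(u-u^*)}_T\ge-\Gamma\big(\avg{F}_T+\delta\big).
\end{equation}
Put $\omega=h/(K\bmax)$ and $L=\delta^{-1}\log(2/\omega)$. In Steps 1 and 2, the control is constant, the initial state is deterministic and $t\le L$.

\emph{Step 1: Distinct hosts are nearly independent.} Construct the process from independent marked Poisson processes of patches, external infections, infection attempts and filter checks. Each event updates one host $i$ and reads at most one other host. Events that update $i$ and read $j$ have total rate at most $2a_{ij}$. Let $\Omega_i$ be the collection of events that update $i$. These collections are independent.

To determine $S_i(t)$, trace events backward from $(i,t)$, revealing $\Omega_k$ when host $k$ is reached. Let $\mathcal R_i$ be the set of hosts reached. Counting time-ordered paths gives $\Pr(k\in\mathcal R_i)\le(e^{2t\bar A})_{ik}$, where $\bar A=(a_{ij})$.

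Let $\Omega'$ be an independent copy of $\Omega$. The configuration that equals $\Omega$ on $\mathcal R_i(\Omega)$ and $\Omega'$ elsewhere has the original law. It gives host $i$ the same state as $\Omega$ does. It gives host $j$ the same state as $\Omega'$ does, unless $\mathcal R_i(\Omega)$ meets $\mathcal R_j(\Omega')$. Hence, for $i\ne j$, the covariance of any indicator functions of $S_i(t)$ and $S_j(t)$ has absolute value at most
\[
\sum_k(e^{2t\bar A})_{ik}(e^{2t\bar A})_{jk}=(e^{4t\bar A})_{ij}\le4L\zeta e^{4L\bmax}=:\theta .
\]
Here we used $(\bar A^m)_{ij}\le\zeta\Delta^{m-1}$ for $m\ge1$. Choose $\zeta$ so small that $2\bmax\theta\le\delta\omega$.

\emph{Step 2: Constant controls.} Let $s_i^v=\Pr(S_i=\{v\})$ and $\bar x_i=\E\bar X_i$. A clean host enters the state $\{v\}$ at rate at least $p^v\sum_ja_{ij}^v\mathbf 1\{S_j=\{v\}\}+h/K$. A host leaves that state at rate at most $\beta_i+qd_i^v+\sum_ja_{ij}\bar X_j+h$. By Step 1,
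\[
\dot s_i^v\ge(1-\bar x_i)\Big(p^v(A^vs^v)_i+\frac hK\Big)-\Big(\beta_i+qd_i^v+\sum_ja_{ij}\bar x_j+h\Big)s_i^v-2\Delta\theta .
\]
Put $r_i^v=s_i^v+\omega\in[\omega,2]$. Since $p^vd_i^v\omega\le h/K$ and $2\Delta\theta\le\delta r_i^v$, these functions satisfy \eqref{eq:r} with $b=2\delta$. Also $\Phi(L)-\Phi(0)\le K\log(2/\omega)=K\delta L$. Integrating Lemma~\ref{lem:log} with $\epsilon=0$ gives
\begin{equation}\label{eq:frozen}
y^*\cdot(u-u^*)\ge-\Gamma\big(\avg{F}_L+\delta\big).
\end{equation}

\emph{Step 3: Slowly varying controls.} Divide $[0,T]$ into windows of length $L$. On a window starting at $t_0$, run a second process from the same state, with its control frozen at $u(t_0)$. Couple the two by thinning the same Poisson events. Let $g(t)$ be the expected fraction of hosts at which they differ. A new difference arises only from an event that reads a differing host, or from the difference in controls. Thus
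\[
g(t)\le\int_{t_0}^t\big(2\Delta g(s)+\bmax\,\E|u(s)-u(t_0)|_1\big)\,ds .
\]
Gronwall's inequality gives $g\le\bmax\zeta L^2e^{2\bmax L}$. Decrease $\zeta$ so that this bound and $\zeta L$ are at most $\delta$.

Apply \eqref{eq:frozen} to the frozen process, conditionally on the history at $t_0$, and take expectations. Replacing its infected fraction by that of the true process changes the bound by at most $\Gamma\delta$. So does replacing $u(t_0)$ by $u(t)$, since the entries of $y^*$ are at most $\max\{K,\Delta\}$. Now average over the windows. For $T\ge T_0=L/\delta$, the last incomplete window contributes at most $\Gamma\delta$. This proves \eqref{eq:goal}.
\end{IEEEproof}

\begin{corollary}\label{cor:learn}
Suppose that the viruses are non-colluding. Let $0<\delta\le1$ and $\eta=\delta^2$, and let the attack be uniform of strength $h\in(0,\delta^3]$. If $\max_{i,j}a_{ij}$ and $\alpha$ are small enough, and then $T$ is large enough, with thresholds independent of $n$, the quadratic rule satisfies
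\[
\avg{F}_T\le\Gamma\delta,\qquad\big|\avg{J}_T-\OPT(p,0)\big|\le\Gamma\delta,\qquad\sigma\avg{\|u-u^*\|^2}_T\le\Gamma\delta .
\]
\end{corollary}
\begin{IEEEproof}
We have $\bar p=p$, and for small $\alpha$ the rule has speed at most $\zeta$. Combine Theorems~\ref{thm:main} and~\ref{thm:converse}.
\end{IEEEproof}

\section{Adaptive Mitigation in the Mean-Field Model}\label{sec:mf}
We now turn to the deterministic model analyzed in \cite{lee}, with no external attack. Here collusion has no effect on the optimal long-run cost, and the comparison extends to controls of any speed.

\subsection{Removal at a Prescribed Rate}
Host $i$ is described by a probability distribution $(x_i^S)_{S\subseteq V}$. Put $\bar x_i^v=\sum_{S\ni v}x_i^S$, $\bar x_i=1-x_i^\emptyset$ and, in this section, $f_i^v=\sum_ja_{ij}^v(1-\bar x_j^v)$. The distribution obeys the forward equation for the transitions
\begin{align*}
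S&\to(S\setminus C_v)\cup\{v\}&&\text{at rate }p^{S,v}(A^v\bar x^v)_i,\quad v\notin S,\\
S&\to\emptyset&&\text{at rate }\beta_i+q\textstyle\sum_{v\in S}f_i^v .
\end{align*}
Fix a decay rate $\epsilon\in(0,1)$ and any $\alpha>0$. The mean-field quadratic rule is
\begin{equation}\label{eq:mfrule}
\dot u=\alpha\big[y-\nabla J(u)\big]_U,\qquad y_i=e^{2\epsilon t}\sum_v(\bar x_i^v)^2,\qquad y_0=\frac{e^{2\epsilon t}}n\sum_{i,v}(\bar x_i^v)^2f_i^v ,
\end{equation}
where $[\cdot]_U$ sets to zero each component that points out of $U$. Each host uses only its own infection probabilities. The growing gain relies on these being known exactly, so \eqref{eq:mfrule} is a rule for the mean-field model only.

\begin{theorem}\label{thm:mf}
Suppose that each $A^v$ is irreducible and each virus is initially present. Let the sets $C_v$ and the probabilities $p^{S,v}$, $S\neq\emptyset$, be arbitrary. Every solution under \eqref{eq:mfrule} satisfies:
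\begin{enumerate}
\item[(a)] $\bar x_i(t)=O(e^{-\epsilon t})$ for all $i$;
\item[(b)] $\int_0^TJ(u)\,dt\le T\,\OPT(p,\epsilon)+O(1)$;
\item[(c)] if $J$ is strictly convex, $u(t)$ converges to the solution of \eqref{eq:sdp}.
\end{enumerate}
Conversely, every measurable control with values in $U$ that achieves (a) has $\int_0^TJ(u)\,dt\ge T\,\OPT(p,\epsilon)-O(1)$. The implied constants may depend on the network and the trajectory, but not on time.
\end{theorem}
\begin{IEEEproof}
Let $u^*,\phi,y^*$ be as in Lemma~\ref{lem:dual}. Put
\[
\xi^v=e^{\epsilon t}\bar x^v,\qquad r_i^v=e^{\epsilon t}x_i^{\{v\}}\le\xi_i^v,\qquad Q=\frac1{2n}\sum_{i,v}(\xi_i^v)^2,\qquad m=\max_i\bar x_i .
\]
First consider any control. For $t>0$ we have $x_i^\emptyset>0$, because $\beta_i\ge\bmin$. All transition rates are bounded, so a positive probability stays positive. Following paths in $A^v$ from a host where $v$ is present shows that $r_i^v(t)>0$ for all $i,v$ and $t>0$. The forward equation for the state $\{v\}$ gives \eqref{eq:r} with $b=-\epsilon$. By Lemma~\ref{lem:log},
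\begin{equation}\label{eq:Phi}
\dot\Phi\ge-y^*\cdot(u-u^*)-\Gamma m .
\end{equation}
If (a) holds, then $\Phi$ is bounded above and $m$ is integrable. Integrating \eqref{eq:Phi} from time $1$ and using $J(u)-J(u^*)\ge y^*\cdot(u-u^*)$ proves the converse.

Now use the rule \eqref{eq:mfrule}. For every $u'\in U$,
\begin{equation}\label{eq:ctrl}
\frac d{dt}\frac{\|u-u'\|^2}{2\alpha}\le(u-u')\cdot\big(y-\nabla J(u)\big).
\end{equation}
The forward equation gives $\dot{\bar x}_i^v\le\min\{1,p^v+m\}(A^v\bar x^v)_i-(\beta_i+qf_i^v)\bar x_i^v$, and therefore
\begin{equation}\label{eq:Qdot}
\dot Q\le\frac1n\sum_v(\xi^v)^T\big(\min\{1,p^v+m\}A^v+\epsilon I\big)\xi^v-u\cdot y .
\end{equation}
Since $\Delta+\epsilon\le\bmax$, this is at most $(u^\#-u)\cdot y$. Adding \eqref{eq:ctrl} with $u'=u^\#$ leaves $(u^\#-u)\cdot\nabla J(u)\le\bmax$ on the right. Hence $Q=O(1+t)$ and $m=O(\sqrt{1+t}\,e^{-\epsilon t})$. In particular, $m(1+Q)$ is integrable.

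Next compare with $u^*$. Using $f_i^v\ge(1-m)d_i^v$ and $M_p^v(u^*)\succeq\epsilon I$ in \eqref{eq:Qdot} gives $\dot Q\le(u^*-u)\cdot y+4\Delta mQ$. With \eqref{eq:ctrl},
\begin{equation}\label{eq:Qstar}
\frac d{dt}\Big(Q+\frac{\|u-u^*\|^2}{2\alpha}\Big)\le-(u-u^*)\cdot\nabla J(u)+4\Delta mQ .
\end{equation}
Integration and convexity prove (b).

Finally, let $\Psi=Q-\Phi+\|u-u^*\|^2/(2\alpha)$. By \eqref{eq:Qstar}, \eqref{eq:Phi} and \eqref{eq:kkt},
\[
\dot\Psi\le-G(u)+\Gamma m(1+Q),\qquad G(u)=(u-u^*)\cdot\big(\nabla J(u)-\nabla J(u^*)\big)\ge0 .
\]
Since $\log s\le s^2/4$ and $\phi_i^v\le1$, we have $\Phi\le Q/2$, so $\Psi\ge Q/2$. It follows that $Q$ is bounded, which is (a), and that $G(u(t))$ is integrable. Now $y$ is bounded, so $u$ is Lipschitz and $G(u(t))$ is uniformly continuous. By Barbalat's lemma \cite{khalil}, a uniformly continuous function with a convergent integral tends to zero. If $J$ is strictly convex, $u^*$ is the only zero of $G$ in the compact set $U$. This proves (c).
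\end{IEEEproof}

Thus the optimal tradeoff sought in \cite{lee} is reached for every value of $\alpha$, once the feedback signal is quadratic.

\subsection{Non-Monotone Patching Strategy}
For one virus on a graph with neighborhoods $N_i$, the non-monotone rule of \cite{lee} gives
\begin{equation}\label{eq:lee}
\dot x_i=\lambda(1-x_i)\sum_{j\in N_i}x_j-\beta_ix_i,\qquad\dot\beta_i=\alpha x_i-\gamma(1-x_i),
\end{equation}
where the second equation is projected to keep $\beta_i\ge0$. Lee et al.\ proved local stability of the point $x_i=x^*=\gamma/(\alpha+\gamma)$, $\beta_i=\beta_i^*=\lambda|N_i|(1-x^*)$, and conjectured global convergence.

\begin{proposition}\label{prop:conj}
Let the graph be connected and $\lambda,\alpha,\gamma>0$. Every solution of \eqref{eq:lee} with $x(0)\in[0,1]^n\setminus\{0\}$ and $\beta(0)\ge0$ converges to this point.
\end{proposition}
\begin{IEEEproof}
By connectivity, $x_i(t)>0$ for all $i$ and $t>0$. Let
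\[
W=\sum_i(x_i-x^*\log x_i)+\sum_i\frac{(\beta_i-\beta_i^*)^2}{2(\alpha+\gamma)} .
\]
Before projection, $\dot\beta_i=(\alpha+\gamma)(x_i-x^*)$. Writing $1-x_i=(1-x^*)-(x_i-x^*)$, we obtain
\begin{align*}
\dot W&\le\lambda\sum_i\sum_{j\in N_i}(x_i-x^*)\Big[(1-x_i)\frac{x_j}{x_i}-(1-x^*)\Big]\\
&=-\lambda\sum_i(x_i-x^*)^2\sum_{j\in N_i}\frac{x_j}{x_i}-\lambda x^*(1-x^*)\sum_{\text{edges }\{i,j\}}\Big(\frac{x_i}{x_j}+\frac{x_j}{x_i}-2\Big)\le0 .
\end{align*}
Hence, for $t\ge1$, $\beta$ is bounded, $x$ is bounded away from zero, and $(x_i-x^*)^2$ is integrable. Barbalat's lemma gives $x_i\to x^*$. Since $\dot x_i$ is Lipschitz in time, the same lemma gives $\dot x_i\to0$. The first equation of \eqref{eq:lee} then forces $\beta_i\to\beta_i^*$.
\end{IEEEproof}

\section{Mitigation with Limited Information}\label{sec:limited}
The quadratic rule uses the identity of each detected virus, and its analysis uses symmetry of the links. This section shows that both are needed. We return to the stochastic model, with patching alone and $J=\frac1n\sum_i\beta_i$.

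\begin{definition}
A defense is \emph{blind} if its rates depend only on private randomness, the times and hosts of past patches, and whether each patch found some virus. It may be centralized and may change its rates at any speed. It knows $n$, $K$ and $U$, but is not given the matrices $A^v$.
\end{definition}

\subsection{Cost of the Non-Monotone Rule}
Up to a change of parameters, the event-driven form of \eqref{eq:lee} given in \cite{lee} is the blind rule that, at each patch, sets
\begin{equation}\label{eq:blind}
\beta_i\leftarrow\Pi\Big[\beta_i+\frac\alpha{\beta_i}(\bar X_i-\eta)\Big].
\end{equation}

\begin{proposition}\label{prop:blind}
Let the viruses be mutually competing, and let $\alpha,\eta\in(0,1]$. Under any attack of strength at most $h$, and with $R$ as in \eqref{eq:R}, the rule \eqref{eq:blind} satisfies
\[
\avg{J}_T\le(\sqrt K+1)\OPT(\bar p,0)+R/\eta,\qquad\avg{F}_T\le\Gamma\eta+R .
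\]
\end{proposition}
\begin{IEEEproof}
Put $m_i^v=\avg{X_i^v}_T$ and $m_i=\sum_vm_i^v=\avg{\bar X_i}_T$. We have
\[
\cL F\le\frac1n\sum_v\bar p^v\mathbf 1^TA^vX^v-\frac1n\sum_i\beta_i\bar X_i+\bar h .
\]
For any $b\in U$, applying \eqref{eq:dynkin} to $F+\|\beta-b\|^2/(2\alpha)$ as in Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:blindbal}
\eta\avg{J}_T+\frac1n\sum_ib_i(m_i-\eta)\le\frac1n\sum_v\bar p^v\mathbf 1^TA^vm^v+R .
\end{equation}
Let $g=\frac1n\sum_i\max\{m_i-\eta,0\}$. Choose $b_i=\bmax$ if $m_i>\eta$ and $b_i=\bmin$ otherwise. The second term on the left is then at least $\bmax g-\eta\bmin$. Replacing $m_i^v$ by $\hat m_i^v=m_i^v\eta/\max\{m_i,\eta\}$ lowers the right side by at most $\Delta g$.

Let $\beta^*$ attain $\OPT(\bar p,0)$ and put $B=\diag(\beta^*)$. The matrix $\bar p^vB^{-1/2}A^vB^{-1/2}$ is symmetric and nonnegative, with largest eigenvalue at most one, so its norm is at most one. Since $\sum_v(\hat m_i^v)^2\le\eta^2$,
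\[
\sum_v\bar p^v\mathbf 1^TA^v\hat m^v\le\Big(\sum_i\beta_i^*\Big)^{1/2}\sum_v\Big(\sum_i\beta_i^*(\hat m_i^v)^2\Big)^{1/2}\le\eta\sqrt K\sum_i\beta_i^* .
\]
Thus \eqref{eq:blindbal} gives $\eta\avg{J}_T+g\le\eta(\sqrt K\,\OPT(\bar p,0)+\bmin)+R$. Both claims follow, because $\bmin\le\OPT(\bar p,0)\le\bmax$ and $\avg{F}_T\le\eta+g$.
\end{IEEEproof}

\subsection{Lower Bounds}
\begin{theorem}\label{thm:lower}
Fix $h>0$ and the parameters in (a) or (b). For all sufficiently large $n$ and $T$, and every blind defense, there are an initially clean network and an attack of strength at most $h$ such that
\begin{equation}\label{eq:dichotomy}
\avg{F}_T>\frac14\qquad\text{or}\qquad\avg{J}_T\ge\frac1{10\log(10\bmax)} .
\end{equation}
The network can be chosen as follows.
\begin{enumerate}
\item[(a)] If $\bmin\le K^{-1/2}$ and $\bmax\ge K+2$, it is undirected, has $K$ mutually competing, non-colluding viruses, and has $\OPT(p,0)\le6/\sqrt K$.
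\item[(b)] If $\bmin=\rho\in(0,1)$ and $\bmax=3$, it is directed and has one virus. A static defense of cost at most $7\rho$ achieves $\avg{F}_T\le3h/\rho^2$ on it under every attack of strength at most $h$.
\end{enumerate}
\end{theorem}

With $\bmax=K+2$, part (a) gives a cost ratio of order $\sqrt K/\log K$. On the same networks, the ratio for the quadratic rule is at most $1+o(1)$ as $h\to0$ and $T\to\infty$. In part (b) there is only one virus, so its identity carries no information.

\begin{IEEEproof}
We hide a small set of important hosts and let the attacker make all hosts look alike.

\emph{Step 1: The network in (a).} Independently, make each host a \emph{relay} with probability $K/(K+1)$, and a \emph{$v$-specialist} with probability $1/(K(K+1))$ for each $v$. Let $a_{ij}^v=(K+1)/n$ if one of $i,j$ is a relay and the other is a $v$-specialist, and let $a^v_{ij}=0$ otherwise. We may take $\Delta=K+1$. Let $C_v=V\setminus\{v\}$, $p^v=1$ and $p^{S,v}=0$ for $S\ne\emptyset$.

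With probability tending to one, every virus has at most $2n/(K(K+1))$ specialists. The nonzero off-diagonal block of $A^v$ then has squared norm at most $2(K+1)/K\le4$. The rates $2\sqrt K$ on specialists and $2/\sqrt K$ on relays have product $4$, so they are feasible. Their cost is at most $4\sqrt K/(K+1)+2/\sqrt K\le6/\sqrt K$.

\emph{Step 2: The attack.} Put $h_0=\min\{h/4,1/40\}$. Define $\pi_i(0)=0$ and
\[
\dot\pi_i=P(1-\pi_i),\qquad P=h_0+\bar\pi,\qquad\bar\pi=\frac1n\sum_i\pi_i ,
\]
with $\pi_i$ reset to zero at each patch of $i$. The attacker makes a clean $v$-specialist acquire $v$ at rate exactly $P$, and makes a clean relay acquire each virus at rate exactly $P/K$. It lowers success probabilities when the internal rate exceeds the target, and supplies the shortfall externally otherwise.

Every clean host is now infected at rate $P$. Hence the joint law of the controls, the patches and $(\bar X_i)$ does not depend on the roles. To describe this law, run independent unit-rate Poisson processes, one per host, on the clock $\int P\,dt$. A host is infected exactly when its process has had a point since its last patch. The clock is determined by the patch times, and the defender has observed nothing about these latest increments. Given the defender's information at time $t$, the $\bar X_i(t)$ are therefore independent with means $\pi_i(t)$. The roles retain their original independent law, and the viruses on infected relays are independent and uniform. In particular,
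\begin{equation}\label{eq:P}
\avg{P}_T=h_0+\avg{F}_T .
\end{equation}

Under the same conditioning, each of the $2K$ internal rates is $(K+1)/n$ times a sum of independent indicators. The rate into a $v$-specialist has mean $\bar\pi$, and the rate of $v$ into a relay has mean $\bar\pi/K$. Each has variance at most $(K+1)^2/n$. Averaged over the roles, the strength of the attack is thus at most $h_0+2K(K+1)/\sqrt n$, which is at most $h/2$ for large $n$. By Markov's inequality, the strength is at most $h$ with probability at least $1/2$ over the roles. Some assignment of roles has both this property and the one in Step 1. Fix it. This does not change $\avg{F}_T$ or $\avg{J}_T$.

\emph{Step 3: The cost.} Put $\theta=1/(8\bmax)$ and
\[
w_i=\pi_i+\theta P\in[\theta h_0,2],\qquad\Lambda=\frac1n\sum_i\log w_i,\qquad G=\frac1n\sum_i\frac P{w_i} .
\]
By Jensen's inequality, $G\ge P/(\bar\pi+\theta P)\ge8/9$. Between patches $\dot w_i\ge P(1-\pi_i)$, so $\dot\Lambda\ge G-P$.

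We split the effect of a patch of $j$ into two parts. First lower $P$ by $\pi_j/n$, which is at most $P/2$ if $n\ge2/h_0$. Since $-\log(1-s)\le2s$ on $[0,1/2]$, this lowers $\Lambda$ by at most $2\theta\pi_jG/(nP)$. Multiplying by $\beta_j\le\bmax$ and summing over $j$ gives at most $G/4$.

Then set $\pi_j$ to zero. For any $b>0$, this lowers $\Lambda$ by at most
\[
\frac1n\log\Big(1+\frac{2\pi_j}{\theta P}\Big)\le\frac1n\Big(\log(1+b)+\frac{2\pi_j}{b\theta P}\Big).
\]
Take $b=96\bmax^2$. Multiplying by $\beta_j$ and summing gives at most $2J\log(10\bmax)+1/6$. Altogether,
\[
\cL\Lambda\ge\frac34G-P-\frac16-2J\log(10\bmax)\ge\frac12-P-2J\log(10\bmax).
\]
By \eqref{eq:dynkin} and \eqref{eq:P},
\[
2\avg{J}_T\log(10\bmax)\ge\frac12-\avg{F}_T-h_0-\frac1T\log\frac2{\theta h_0} .
\]
If $\avg{F}_T\le1/4$ and $T$ is large, the right side is at least $1/5$. This proves \eqref{eq:dichotomy} in case (a).

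\emph{Step 4: The network in (b).} Make each host a \emph{source} independently with probability $\rho$. Let $p=1$, let $a_{ij}=1/(\rho n)$ if $j\ne i$ is a source, and let $a_{ij}=0$ otherwise. The attacker again holds the infection rate of each clean host at $P$. The internal rate has conditional mean $\bar\pi$ and variance at most $1/(\rho n)$. Steps 2 and 3 therefore give \eqref{eq:dichotomy} for some assignment with at most $2\rho n$ sources.

On this network, patch the sources at rate $3$ and the other hosts at rate $\rho$. The cost is at most $7\rho$. Let $F_1$ and $F_2$ be the numbers of infected sources and non-sources, divided by $n$. Then $\cL F_1\le-F_1+\bar h$ and $\cL F_2\le F_1/\rho-\rho F_2+\bar h$. From a clean start, \eqref{eq:dynkin} gives $\avg{F_1}_T\le h$ and $\avg{F_2}_T\le2h/\rho^2$.
\end{IEEEproof}

\section{Conclusions}\label{sec:conclusion}
On undirected networks, hosts that record which viruses they find can reach the cost of the full-information spectral design, in a time independent of the network size. For the exact process, this cost is optimal among slowly varying defenses when links are weak, the viruses do not collude and the attack is uniform. In the mean-field model, the same feedback principle is optimal for a prescribed decay rate under arbitrary interactions. For patching alone, the guarantee fails without virus identities or without symmetry.

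Three questions remain open. For colluding viruses in the stochastic model, our bounds leave a gap between $\OPT(p,0)$ and $\OPT(\bar p,0)$. On sparse networks, Theorem~\ref{thm:main} holds, but the true minimum cost may be below the spectral one. Finally, the lower bound for directed networks concerns patching alone, and the source and destination addresses of filtered packets may allow a defender to avoid it.

\end{document}
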